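# Fourier Series for Singular Measures in Every Dimension via Online Learning With Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Fourier expansions in $L^2(\mu)$ for a singular probability measure $\mu$ on the torus $\mathbb T^d$. Expansions satisfying Parseval's identity are known for $d=1$ and, when $d\ge2$, for slice-singular measures. We obtain them for every singular measure in every dimension. The frequencies are taken in an explicit random order whose law does not depend on $\mu$, and the coefficients are computed by the Kaczmarz algorithm. The proof compares the algorithm with a *random Tikhonov regularization path*, using a trace identity, the monotonicity of operator inverses and dominated convergence. It yields a necessary and sufficient condition for almost sure convergence whenever the data have a stationary Gram array. We also obtain a polynomial rate for smooth functions on supports of box dimension less than $d$. Finally, for $d\ge2$, iterated, rectangular and spherical summation each fail for some singular measure, whatever the coefficients.

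## I. Introduction

A Fourier expansion represents a function as a convergent series of exponentials whose coefficients record its energy. For a singular measure, orthogonality is rarely available. The middle-third Cantor measure has no orthonormal basis of exponentials ([1]), and surface measure on a sphere does not even have a frame of exponentials ([2]). One can still ask for an expansion
$$
f=\sum_{k\ge0}c_k(f)\,e^{2\pi\mathrm i\gamma_k\cdot x},\qquad \|f\|^2_{L^2(\mu)}=\sum_{k\ge0}|c_k(f)|^2,\qquad\forall f\in L^2(\mu),\tag{1}
$$
with distinct frequencies $\gamma_k\in\mathbb Z^d$ and linear functionals $c_k$.

### I.1 Fourier series for singular measures

On the circle, Poltoratski ([3]) proved convergence of such series by means of model spaces. Herr and Weber ([4]) obtained (1) for every singular measure, with $\gamma_k=k$ and coefficients given by the Kaczmarz algorithm.

Herr, Jorgensen and Weber ([5]) extended the construction to $d=2$, and Berner, Herr, Jorgensen and Weber ([6]) to higher dimensions. Both works give iterated series and assume that $\mu$ is *slice-singular*: a one-dimensional marginal and the successive one-dimensional conditional measures must all be singular. This excludes, for instance, surface measure on a sphere. To our knowledge, the case of general singular measures with $d\ge2$ has remained open.

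### I.2 The Kaczmarz algorithm in Hilbert spaces

The results in [4]–[6] rest on the work of Kwapień and Mycielski ([7]). For a unitary orbit $\{U^kv,k\ge0\}$ of a unit vector that spans the space, they showed that the algorithm converges for every target exactly when the spectral measure is singular or is Lebesgue measure. They also treated independent and identically distributed vectors. Haller and Szwarc ([8]) characterized convergence for a general sequence by a partial isometry property of an infinite triangular matrix.

For $d\ge2$, no arithmetic progression exhausts $\mathbb Z^d$, so the theorem on unitary orbits does not apply directly. Arbitrary orders are problematic, since products of projections can diverge in norm ([9]).

### I.3 Online learning with dependent data

In finite dimensions, stability of this type of algorithm with stationary ergodic inputs is classical ([10]). In a reproducing kernel Hilbert space (RKHS), Chen, Li and Zhang ([11]) studied a regularized algorithm with dependent data by comparing it with a random Tikhonov regularization path. They handled the absence of a spectral gap by bounding a windowed covariance operator from below, inverting the inequality, and applying dominated convergence. Their theorem needs a slowly varying path and a strictly positive lower bound over windows of fixed length.

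### I.4 Main contributions

We view the search for (1) as online learning with dependent data, and take from [11] both the reference path and the method of monotone inverses and dominated convergence. The new step is to compare the algorithm and the path through *traces*. Stationarity turns the resulting bound on an average into convergence for every target. Neither slow variation nor a fixed lower bound is needed.

- For data with a stationary Gram array, the algorithm converges if and only if the path does. Both are equivalent to the absence of a nonzero target with square-summable measurements (Theorem 4.1).
- Every singular measure on $\mathbb T^d$ admits (1) along almost every realization of one explicit random order. For every other measure, the algorithm fails almost surely (Theorem 5.1).
- The iterated summation of [5], [6] cannot cover all singular measures. Neither can rectangular or spherical summation (Theorem 6.1).

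Section II states the model, Section III defines the path and the algorithm, and Section IV gives the convergence criterion. Section V treats Fourier series, Section VI gives the counterexamples, and Section VII concludes. Proofs are collected in the appendices.

We work on a complete probability space. The space $\mathscr H$ is a separable real or complex Hilbert space whose inner product is linear in the first argument, and $(u\otimes u)f=\langle f,u\rangle u$. We write $A\succeq B$ if $A-B$ is positive. Recall that $A\succeq B\succeq I$ implies $A^{-1}\preceq B^{-1}$. On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, put $e_m(x)=e^{2\pi\mathrm im\cdot x}$ and $\widehat\nu(m)=\int e_{-m}\,d\nu$. Singularity refers to Lebesgue measure. The constant $C$ may change from line to line.

## II. Measurement model in a Hilbert space

Let $\{\varphi_k,k\in\mathbb Z\}$ be random vectors in $\mathscr H$, and let $\mathscr S$ be their closed linear span, which may be random. An unknown $f^\star$ is observed through
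$$
y_k=\langle f^\star,\varphi_k\rangle,\qquad k\ge0.
$$
The vectors with negative indices are used only in the analysis.

**Assumption 2.1.** We have $\|\varphi_k\|\le1$ for all $k$, and the arrays $(\langle\varphi_i,\varphi_j\rangle)_{i,j\in\mathbb Z}$ and $(\langle\varphi_{i+1},\varphi_{j+1}\rangle)_{i,j\in\mathbb Z}$ have the same law.

**Remark 2.1.** The assumption covers unitary orbits and strictly stationary processes in the unit ball. It requires no mixing, and the vectors themselves need not be identically distributed. ∎

## III. Online learning algorithm

Put $H_k=\varphi_k\otimes\varphi_k$ and $V_{m,n}=\sum_{k=m}^{n-1}H_k$.

### III.1 Random Tikhonov regularization path

**Definition 3.1.** The random Tikhonov regularization path of $f^\star$ is
$$
f_{\lambda,n}=(V_{0,n}+I)^{-1}V_{0,n}f^\star .
$$
It minimizes $\frac1n\sum_{k=0}^{n-1}|y_k-\langle f,\varphi_k\rangle|^2+\lambda_n\|f\|^2$ with $\lambda_n=1/n$.

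This is the path of [11] with the empirical covariance in place of the conditional one. Its error is $(V_{0,n}+I)^{-1}f^\star$. The trace of the map $f^\star\mapsto f_{\lambda,n}$ is the usual *effective dimension*
$$
\mathcal N_n=\operatorname{tr}\big[(V_{0,n}+I)^{-1}V_{0,n}\big]=\sum_{k=0}^{n-1}\big\langle(V_{0,n}+I)^{-1}\varphi_k,\varphi_k\big\rangle.\tag{2}
$$

### III.2 Kaczmarz algorithm

Fix a gain $a\in(0,2)$. The algorithm is
$$
f_0=0,\qquad f_{k+1}=f_k+c_k\varphi_k,\qquad c_k=a\big(y_k-\langle f_k,\varphi_k\rangle\big).\tag{3}
$$
Define $\Phi_{n,m}=(I-aH_{n-1})\cdots(I-aH_m)$ for $n>m$, and $\Phi_{m,m}=I$. Then $f^\star-f_n=\Phi_{n,0}f^\star$. Moreover,
$$
(I-aH_k)^2=I-w_kH_k,\qquad w_k=a(2-a\|\varphi_k\|^2)\ge a(2-a).\tag{4}
$$
Hence each $\Phi_{n,m}$ is a contraction, and
$$
\|f^\star\|^2-\|f^\star-f_n\|^2=a^{-2}\sum_{k=0}^{n-1}w_k|c_k|^2.\tag{5}
$$

The path bounds this quantity in the operator order.

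**Proposition 3.1.** If $\|\varphi_k\|\le1$ for all $k$, then
$$
0\preceq I-\Phi_{n,0}^*\Phi_{n,0}\preceq\frac{2+3a}{2-a}\,(V_{0,n}+I)^{-1}V_{0,n}.
$$

*Proof.* Given in Appendix A.

**Remark 3.1.** This is an operator form of the worst-case loss bounds of Cesa-Bianchi, Long and Warmuth ([12]). ∎

## IV. Convergence analysis

For integers $k<n$, define
$$
r_{n,k}=\|\Phi_{n,k+1}\varphi_k\|.
$$
This is the error at instant $n$ when the algorithm starts at instant $k+1$ with target $\varphi_k$. It is non-increasing in $n$.

**Lemma 4.1.** Let Assumption 2.1 hold, and put $C_a=\frac{2+3a}{a(2-a)^2}$. Then
$$
\mathbb E[r_{n,k}^2]\le C_a\,\frac{\mathbb E[\mathcal N_{n-k}]}{n-k},\qquad k<n,\tag{6}
$$
and
$$
\|\Phi_{n,0}\varphi_j\|\le3\sum_{|k|\le|j|}r_{n,k},\qquad j\in\mathbb Z,\quad n>|j|.\tag{7}
$$

*Proof.* Given in Appendix B.

It remains to bound the effective dimension.

**Definition 4.1.** The data satisfy the *infinite excitation condition* if, almost surely,
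$$
\sum_{k\in\mathbb Z}|\langle f,\varphi_k\rangle|^2=\infty,\qquad\forall f\in\mathscr S\setminus\{0\}.
$$

The next lemma adapts the dominated convergence method of [11]. A sliding window takes the place of the fixed lower bound used there.

**Lemma 4.2.** Under Assumption 2.1 and the infinite excitation condition, $\mathbb E[\mathcal N_n]=o(n)$.

*Proof.* Given in Appendix B.

**Theorem 4.1.** Let Assumption 2.1 hold and let $a\in(0,2)$. The following are equivalent.

(i) The data satisfy the infinite excitation condition.

(ii) Almost surely, $\|f_n-f^\star\|\to0$ for every $f^\star\in\mathscr S$.

(iii) Almost surely, $\|f_{\lambda,n}-f^\star\|\to0$ for every $f^\star\in\mathscr S$.

*Proof.* Given in Appendix B.

**Corollary 4.1.** Let $\{\varphi_k\}$ be any strictly stationary process in the unit ball of $\mathscr H$. Almost surely, for every $f^\star\in\mathscr H$, the output $f_n$ converges in norm to the orthogonal projection of $f^\star$ onto $\mathscr S$.

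*Proof.* Given in Appendix B.

**Remark 4.1.** Theorem 4.1 covers both the singular unitary orbits and the independent sequences of [7]. Their exceptional Lebesgue case does not appear because $\mathscr S$ is the span of the two-sided sequence. ∎

**Remark 4.2.** Stationarity of the Gram array cannot simply be dropped. Let $v_1,v_2,\dots$ be an orthonormal basis, $a=1$ and $f^\star=v_1$. At stage $i\ge1$, use the vectors
$$
-\sin t\;v_i+\cos t\;v_{i+1},\qquad t=j\pi/2^{i+1},\quad j=1,\dots,2^i,
$$
followed by $v_1,\dots,v_i$. Every $v_i$ occurs infinitely often, so the excitation condition holds. Stage $i$ turns the error from direction $v_i$ to direction $v_{i+1}$ and multiplies its norm by $\cos^{2^i}(\pi/2^{i+1})$. The product of these factors is positive. ∎

## V. Special case with exponentials on the torus

We need an enumeration of $\mathbb Z^d$ with stationary increments. We use the digit-interleaving order of Morton ([13]), viewed from a random point. Invariant random orders of this kind are familiar in ergodic theory ([14], [15]).

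Let $\omega=\sum_{i\ge0}\omega_i2^i$ be a 2-adic integer with independent fair binary digits. The odometer $\omega\mapsto\omega+1$ preserves this law and is ergodic. Split the digits among $d$ coordinates by
$$
\Theta(\omega)=\Big(\sum_{i\ge0}\omega_{di}2^i,\ \sum_{i\ge0}\omega_{di+1}2^i,\ \dots,\ \sum_{i\ge0}\omega_{di+d-1}2^i\Big).
$$

**Definition 5.1.** The *random Morton order* is $\gamma_k(\omega)=\Theta(\omega+k)-\Theta(\omega)$, $k\in\mathbb Z$.

For $d=1$, it is simply $\gamma_k=k$.

**Proposition 5.1.** The following hold almost surely.

(i) The map $k\mapsto\gamma_k$ is a bijection from $\mathbb Z$ onto $\mathbb Z^d$, and $\gamma_{k+1}(\omega)=\gamma_k(\omega+1)+\gamma_1(\omega)$.

(ii) There are cubes $Q_\ell\uparrow\mathbb Z^d$ of side $2^\ell$, each the image of an interval of integers containing $0$.

(iii) There is $C(\omega)<\infty$ such that $|k|\le C(\omega)|\gamma_k|^{2d}$ for all $k$.

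*Proof.* Given in Appendix C.

Take $\mathscr H=L^2(\mu)$, $\varphi_k=e_{\gamma_k}$, $a=1$ and $f^\star=f$. The algorithm (3) becomes
$$
c_k=\widehat{f\mu}(\gamma_k)-\sum_{j=0}^{k-1}\widehat\mu(\gamma_k-\gamma_j)\,c_j,\qquad f_n=\sum_{k=0}^{n-1}c_ke_{\gamma_k}.\tag{8}
$$

**Theorem 5.1.** Let $\mu$ be a Borel probability measure on $\mathbb T^d$, $d\ge1$.

(i) If $\mu$ is singular, then for almost every $\omega$, simultaneously for all $f\in L^2(\mu)$, the coefficients (8) satisfy
$$
f=\sum_{k=0}^\infty c_ke_{\gamma_k}\ \text{ in }L^2(\mu),\qquad\|f\|^2_{L^2(\mu)}=\sum_{k=0}^\infty|c_k|^2 .
$$

(ii) If $\mu$ is not singular, then for almost every $\omega$ there is $f\in L^2(\mu)$ for which $f_n$ does not converge to $f$.

*Proof.* Given in Appendix C.

**Remark 5.1.** Give the coefficient zero to the frequencies $\gamma_k$ with $k<0$. Then the sums over the cubes $Q_\ell$ form a subsequence of $\{f_n\}$, so in case (i) they also converge to $f$. After rescaling, the theorem applies to every compactly supported singular probability measure on $\mathbb R^d$.

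Unlike [5], [6], we impose nothing on marginals or slices. Those works have a deterministic order and only nonnegative frequencies. The latter is impossible in general: for Lebesgue measure on the first coordinate circle, $e^{-2\pi\mathrm ix_1}$ is orthogonal to every exponential with nonnegative frequencies. ∎

**Corollary 5.1.** Suppose that the support of $\mu$ can be covered by $O(\delta^{-s})$ cubes of side $\delta$ as $\delta\to0$, where $0\le s<d$. Almost surely, for every $f\in C^\infty(\mathbb T^d)$ and every $\theta<1-s/d$,
$$
\|f-f_n\|^2_{L^2(\mu)}=O(n^{-\theta}).
$$

*Proof.* Given in Appendix C.

**Corollary 5.2.** Let $G$ be an infinite compact metrizable abelian group. There is a random sequence of distinct characters, with law depending only on $G$, along which Theorem 5.1(i) holds for each probability measure singular to Haar measure.

*Proof.* Given in Appendix C.

## VI. Counterexamples for classical summation methods

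Consider three ways to sum a series $\sum_{m\in\mathbb Z^d}b_me_m$ in $L^2(\mu)$.

- *Iterated summation* sums over one coordinate of $m$ at a time, in some order, with every sum converging in $L^2(\mu)$.
- *Rectangular summation* takes the sums over $|m_i|\le N_i$ as $\min_iN_i\to\infty$.
- *Spherical summation* takes the sums over $|m|\le R$ as $R\to\infty$.

**Theorem 6.1.** Let $d\ge2$.

(i) There are a singular probability measure $\mu$ and $f\in L^2(\mu)$ such that no trigonometric series converges to $f$ by iterated or rectangular summation.

(ii) There are a singular probability measure $\mu$ and $f\in C(\mathbb T^d)$ such that no trigonometric series converges to $f$ by spherical summation.

*Proof.* Given in Appendix D.

**Remark 6.1.** The coefficients here are arbitrary: neither linearity nor square summability is assumed. Part (ii) exploits the focusing of spherical sums at the center of a radial function, which also underlies the Pinsky phenomenon ([16]). ∎

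## VII. Conclusions

Every singular probability measure on $\mathbb T^d$ admits Fourier expansions with Parseval's identity, computed by the Kaczmarz algorithm along the random Morton order. This follows from an equivalence between convergence of the algorithm and convergence of its Tikhonov regularization path.

The exceptional null set in Theorem 5.1 may depend on $\mu$. For $d\ge2$, we do not know whether one deterministic order serves all singular measures at once. We also leave open summation over cubes centered at the origin.

## Appendix A. Proof in Section III

**Proof of Proposition 3.1.** Write $V=V_{0,n}$, $\Delta=I-\Phi_{n,0}^*\Phi_{n,0}$ and $\varepsilon_k=c_k/a$. Since $\Phi_{n,0}$ is a contraction, $0\preceq\Delta\preceq I$. From $\langle f_k,\varphi_k\rangle=y_k-\varepsilon_k$ we get
$$
\|f_{k+1}\|^2-\|f_k\|^2=2a\operatorname{Re}(\bar\varepsilon_ky_k)-w_k|\varepsilon_k|^2.
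$$
The sum of the left side over $0\le k<n$ is $\|f_n\|^2\ge0$. By (4), (5) and the Cauchy–Schwarz inequality,
$$
\langle\Delta f^\star,f^\star\rangle=\sum_{k=0}^{n-1}w_k|\varepsilon_k|^2\le2a\Big(\frac{\langle\Delta f^\star,f^\star\rangle}{a(2-a)}\Big)^{1/2}\langle Vf^\star,f^\star\rangle^{1/2}.
$$
As $f^\star$ is arbitrary, $\Delta\preceq\beta V$ with $\beta=4a/(2-a)$.

Now split $f^\star$ along the regularization path:
$$
\begin{aligned}
\|\Delta^{1/2}f^\star\|^2&\le\big(\|f_{\lambda,n}\|+\sqrt\beta\,\|V^{1/2}(f^\star-f_{\lambda,n})\|\big)^2\\
&\le(1+\beta)\big(\|f_{\lambda,n}\|^2+\|V^{1/2}(f^\star-f_{\lambda,n})\|^2\big)\\
&=(1+\beta)\big\langle(V^2+V)(V+I)^{-2}f^\star,f^\star\big\rangle .
\end{aligned}
$$
The last operator is $(V+I)^{-1}V$, and $1+\beta=(2+3a)/(2-a)$. ∎

## Appendix B. Proofs in Section IV

Each $\|\Phi_{n,m}\varphi_j\|^2$ is a polynomial in finitely many Gram entries. For $m\le k<n$, the number $\langle(V_{m,n}+I)^{-1}\varphi_k,\varphi_k\rangle$ is a diagonal entry of $M(M+I)^{-1}$, where $M$ is the Gram matrix of $\varphi_m,\dots,\varphi_{n-1}$. By Assumption 2.1, the joint law of these quantities is unchanged when all indices are shifted.

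**Proof of Lemma 4.1.** Fix $p\ge1$. Since $\Phi_{p,k}=\Phi_{p,k+1}(I-aH_k)$, telescoping and (4) give
$$
I-\Phi_{p,0}\Phi_{p,0}^*=\sum_{k=0}^{p-1}w_k\,\Phi_{p,k+1}H_k\Phi_{p,k+1}^*.
$$
The operator $\Phi_{p,0}$ preserves the finite-dimensional span of $\varphi_0,\dots,\varphi_{p-1}$ and is the identity on its orthogonal complement. Therefore
$$
\sum_{k=0}^{p-1}w_kr_{p,k}^2=\operatorname{tr}(I-\Phi_{p,0}\Phi_{p,0}^*)=\operatorname{tr}(I-\Phi_{p,0}^*\Phi_{p,0}).
$$
Proposition 3.1 and (4) now give $\sum_{k=0}^{p-1}r_{p,k}^2\le C_a\mathcal N_p$.

Let $\eta_p=\mathbb E[r_{p,0}^2]$. This sequence is non-increasing, and stationarity gives $\mathbb E[r_{n,k}^2]=\eta_{n-k}$. Hence
$$
p\,\eta_p\le\sum_{i=1}^p\eta_i=\sum_{k=0}^{p-1}\mathbb E[r_{p,k}^2]\le C_a\mathbb E[\mathcal N_p],
$$
which proves (6).

For (7), note that $\Phi_{n,k+1}-\Phi_{n,k}=a\Phi_{n,k+1}H_k$ has norm at most $ar_{n,k}$. Telescoping between the starting instants $0$ and $j+1$ gives, for either sign of $j$,
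$$
\|\Phi_{n,0}\varphi_j\|\le\|\Phi_{n,j+1}\varphi_j\|+\|\Phi_{n,0}-\Phi_{n,j+1}\|\le r_{n,j}+a\sum_{|k|\le|j|}r_{n,k}.
$$
Since $a<2$, (7) follows. ∎

**Proof of Lemma 4.2.** For $h\ge1$, set
$$
u_h=(V_{-h,h+1}+I)^{-1}\varphi_0,\qquad L_h=\langle\varphi_0,u_h\rangle\in[0,1].
$$
Then $u_h=\varphi_0-V_{-h,h+1}u_h\in\mathscr S$, and
$$
\|u_h\|^2+\sum_{|k|\le h}|\langle u_h,\varphi_k\rangle|^2=L_h\le1 .
$$
Fix an outcome for which the excitation condition holds. Every weak subsequential limit $u$ of $\{u_h\}$ lies in $\mathscr S$. By Fatou's lemma, $\sum_k|\langle u,\varphi_k\rangle|^2\le1$, so $u=0$. Thus $L_h\to0$ almost surely, and dominated convergence gives $\mathbb E[L_h]\to0$.

If $h\le k\le n-1-h$, then $V_{0,n}\succeq V_{k-h,k+h+1}$. By the monotonicity of inverses,
$$
\big\langle(V_{0,n}+I)^{-1}\varphi_k,\varphi_k\big\rangle\le\big\langle(V_{k-h,k+h+1}+I)^{-1}\varphi_k,\varphi_k\big\rangle.
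$$
The right side has the law of $L_h$. At most $2h$ other terms occur in (2), and each is at most $1$. Consequently,
$$
\mathbb E[\mathcal N_n]\le2h+n\,\mathbb E[L_h].
$$
Divide by $n$, let $n\to\infty$, and then let $h\to\infty$. ∎

**Proof of Theorem 4.1.** *(i) implies (ii).* By (6) and Lemma 4.2, $\mathbb E[r_{n,k}^2]\to0$ for each $k\in\mathbb Z$. Monotonicity in $n$ gives $r_{n,k}\to0$ almost surely, simultaneously for all $k$. By (7), $\Phi_{n,0}\varphi_j\to0$ for every $j$. The operators are contractions, so the convergence extends to $\mathscr S$.

*(ii) implies (iii).* The event in (ii) is $\{\|\Phi_{n,0}\varphi_j\|\to0\text{ for all }j\in\mathbb Z\}$. By stationarity, almost surely $\Phi_{n,m}\to0$ strongly on $\mathscr S$ for every $m\ge0$. Fix such an outcome, a unit vector $f\in\mathscr S$ and an integer $q\ge1$. Choose $0=m_0<\dots<m_q$ with $\|\Phi_{m_{i+1},m_i}f\|\le1/q$.

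Restart (3) from zero on each block $[m_i,m_{i+1})$, with target $f$. By (5), the squared moduli of the coefficients on each block sum to at most $a/(2-a)$. Averaging the $q$ approximations gives
$$
f=g+\sum_{k=0}^{m_q-1}b_k\varphi_k,\qquad\|g\|^2+\sum_k|b_k|^2\le\kappa_q:=\frac1{q^2}+\frac a{(2-a)q}.
$$
For $n\ge m_q$, let $u=(V_{0,n}+I)^{-1}f$. Then
$$
\langle f,u\rangle=\|u\|^2+\sum_{k=0}^{n-1}|\langle u,\varphi_k\rangle|^2 .
$$
The representation of $f$ and the Cauchy–Schwarz inequality give $\langle f,u\rangle\le\kappa_q^{1/2}\langle f,u\rangle^{1/2}$. Hence $\|u\|^2\le\kappa_q$. Since $u$ is the error of the path and $\kappa_q\to0$, (iii) follows.

*(iii) implies (i).* Fix an outcome for which (iii) holds. Suppose that $f\in\mathscr S$ and $B=\sum_{k\in\mathbb Z}|\langle f,\varphi_k\rangle|^2<\infty$. Then
$$
\|f\|^4\le\langle(V_{0,n}+I)f,f\rangle\,\langle(V_{0,n}+I)^{-1}f,f\rangle\le(B+\|f\|^2)\,\langle(V_{0,n}+I)^{-1}f,f\rangle\to0 .
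$$
Thus $f=0$. ∎

**Proof of Corollary 4.1.** Apply Poincaré's recurrence theorem to a countable base of open sets in $\mathscr H$. Almost surely, every $\varphi_j$ is the norm limit of a subsequence of $\{\varphi_k,k\ge0\}$. A nonzero $f\in\mathscr S$ has $\langle f,\varphi_j\rangle\ne0$ for some $j$, so $\langle f,\varphi_k\rangle$ does not tend to zero. The excitation condition holds, and Theorem 4.1 applies on $\mathscr S$. On $\mathscr S^\perp$, the operator $\Phi_{n,0}$ is the identity. ∎

## Appendix C. Proofs in Section V

**Proof of Proposition 5.1.** (i) Almost surely, each coordinate of $\Theta(\omega)$ has infinitely many zeros and infinitely many ones, and so does $\omega$. The integer translates of such a 2-adic integer are exactly the sequences obtained by changing finitely many digits. Thus $\Theta$ maps $\omega+\mathbb Z$ bijectively onto $\Theta(\omega)+\mathbb Z^d$. The identity for $\gamma_{k+1}$ follows from the definition.

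(ii) Changing only the first $d\ell$ digits of $\omega$ shows that the interval
$$
\{0,\dots,2^{d\ell}-1\}-(\omega\bmod2^{d\ell})
$$
is mapped onto
$$
Q_\ell=\{0,\dots,2^\ell-1\}^d-(\Theta(\omega)\bmod2^\ell).
$$
These cubes increase, and they exhaust $\mathbb Z^d$ by the argument in (i).

(iii) The vector $\Theta(\omega)\bmod2^\ell$ is uniformly distributed. Hence $Q_\ell$ misses some lattice point with $|m|_\infty\le2^{\ell/2}$ with probability at most $2d\,2^{-\ell/2}$. By the Borel–Cantelli lemma, this happens for only finitely many $\ell$. For large $|\gamma_k|$, take the least $\ell$ with $2^{\ell/2}\ge|\gamma_k|$. Then $\gamma_k\in Q_\ell$, so $|k|<2^{d\ell}\le2^d|\gamma_k|^{2d}$. The finitely many remaining $k$ are absorbed in $C(\omega)$, since $\gamma_k=0$ only for $k=0$. ∎

**Proof of Theorem 5.1.** By Proposition 5.1(i) and the density of trigonometric polynomials, $\mathscr S=L^2(\mu)$ almost surely. Multiplication by $e_{\gamma_1(\omega)}$ is a unitary operator taking $\varphi_k(\omega+1)$ to $\varphi_{k+1}(\omega)$ for every $k$. The odometer preserves the law of $\omega$, so Assumption 2.1 holds. Furthermore,
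$$
\sum_{k\in\mathbb Z}|\langle f,\varphi_k\rangle|^2=\sum_{m\in\mathbb Z^d}|\widehat{f\mu}(m)|^2.\tag{9}
$$

(i) If (9) is finite, the Riesz–Fischer theorem and uniqueness of Fourier coefficients show that $f\mu$ is absolutely continuous. It is also singular, so $f=0$ in $L^2(\mu)$. Theorem 4.1 gives the expansion. Parseval's identity follows from (5), where now $a=w_k=1$.

(ii) Write $\mu=v\,dx+\mu_s$ with $\mu_s$ singular and $v\ne0$. Choose a set $A$ with $\mu(A)>0$ and $\mu_s(A)=0$ on which $v$ is bounded. Then (9) is finite for $f=\mathbf 1_A$, so the excitation condition fails.

Let $B_m$ be the event that $\Phi_{n,m}\to0$ strongly. By Theorem 4.1, $\mathbb P(B_0)<1$. We have $B_1\subseteq B_0$, because $\Phi_{n,0}=\Phi_{n,1}(I-H_0)$. The unitary equivalence above shows that $\omega\in B_1$ exactly when $\omega+1\in B_0$. Thus $B_0$ is invariant up to a null set, and ergodicity gives $\mathbb P(B_0)=0$. ∎

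**Proof of Corollary 5.1.** Fix $\epsilon>0$ and an integer $q\ge d/(2\epsilon)$. Given $n$, let $N=2^\ell$ be the least power of two with $N^d\ge n$. For $0\le k<n$, the digits of $\omega+k$ of index at least $d\ell$ form at most two different sequences. Hence $\gamma_0,\dots,\gamma_{n-1}$ lie in two cubes $m^{(i)}+[0,N)^d$, $i=1,2$.

Partition the support into $O(N^{s(1+\epsilon)})$ Borel sets, each contained in a cube of side $N^{-1-\epsilon}$. Let $P$ be the orthogonal projection onto the span of the functions $e_{m^{(i)}}p$, where $p$ is a polynomial of degree less than $q$ on each piece. Taylor's formula gives $\|(I-P)\varphi_k\|\le CN^{-\epsilon q}$ for $0\le k<n$.

The operator $(V_{0,n}+I)^{-1}V_{0,n}$ is bounded above by both $I$ and $V_{0,n}$. Splitting its trace between the ranges of $P$ and $I-P$ yields
$$
\mathcal N_n\le\operatorname{rank}P+\sum_{k=0}^{n-1}\|(I-P)\varphi_k\|^2\le CN^{s(1+\epsilon)},
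$$
with $C$ independent of $\omega$ and $n$. Since $\epsilon$ is arbitrary, (6) gives
$$
\mathbb E[r_{n,k}^2]\le C_{\theta'}(n-k)^{-\theta'},\qquad\forall\,\theta'\in(0,1-s/d).
$$
Define $Z_n=\sum_{|k|\le n/2}(1+k^2)^{-1}r_{n,k}$. Then $\mathbb E[Z_n]=O(n^{-\theta'/2})$. For $\theta<\theta'$, the series $\sum_i2^{i\theta/2}Z_{2^i}$ has finite expectation. Taking countably many exponents, we find that almost surely $Z_{2^i}=O(2^{-i\theta/2})$ for all $\theta<1-s/d$.

Write the ordinary Fourier series of $f\in C^\infty(\mathbb T^d)$ as $\sum_{j\in\mathbb Z}b_j\varphi_j$. By Proposition 5.1(iii), $b_j$ decays faster than every power of $|j|$. It follows from (7) that
$$
\|\Phi_{n,0}f\|\le\sum_{|j|>n/2}|b_j|+3\sum_{|k|\le n/2}r_{n,k}\sum_{|j|\ge|k|}|b_j|\le C(\omega,f)\,(n^{-1}+Z_n).
$$
This proves the rate along powers of two. The error is non-increasing, so the rate holds for all $n$. ∎

**Proof of Corollary 5.2.** The dual group $\Gamma$ is countably infinite and amenable. We use the theorem of Ornstein and Weiss ([14]): a free ergodic probability-preserving action of such a group on a standard probability space has, almost everywhere, the same orbits as one invertible measure-preserving transformation $T$.

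Apply it to the Bernoulli action on $[0,1]^\Gamma$, and define $\gamma_k(\omega)$ by $T^k\omega=\gamma_k(\omega)\cdot\omega$. Almost surely, $k\mapsto\gamma_k$ is a bijection onto $\Gamma$, and $\gamma_{k+1}(\omega)=\gamma_k(T\omega)+\gamma_1(\omega)$. The proof of Theorem 5.1(i) now applies, with Plancherel's theorem on $G$. ∎

## Appendix D. Proof in Section VI

**Proof of Theorem 6.1(i).** Let $\mu$ be the normalized sum of $\delta_0$ and the Lebesgue measures on the $d$ coordinate circles through $0$. It is singular because $d\ge2$. Let $f=\mathbf 1_{\{0\}}$.

Suppose that an iterated series converges to $f$. By symmetry, assume that the outer index is $m_1=j$. The outer series is $\sum_jg_je^{2\pi\mathrm ijx_1}$, where $g_j$ lies in the $L^2(\mu)$-closure of the trigonometric polynomials independent of $x_1$. Thus $g_j$ equals the constant $g_j(0)$ almost everywhere on the first circle. The series converges to zero in the Lebesgue $L^2$-space of that circle, so every $g_j(0)$ vanishes. This contradicts $f(0)=1$.

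Suppose instead that the rectangular sums converge to $f$. Let $s_{N,M}$ be the sum with $N_1=N$ and $N_2=\dots=N_d=M$. On the first circle,
$$
s_{N,M}=\sum_{|j|\le N}\beta_j(M)e^{2\pi\mathrm ijx_1},\qquad\beta_j(M)=\sum_{|m'|_\infty\le M}b_{(j,m')}.
$$
Taking $N=M\to\infty$ shows that $\beta_j(M)\to0$ for each $j$. Hence $s_{N,M}(0)\to0$ as $M\to\infty$ for every fixed $N$. This contradicts $s_{N,M}(0)\to1$ as $\min(N,M)\to\infty$. ∎

**Proof of Theorem 6.1(ii).** *Step 1: the measure and the function.* Let $\tau$ be the Riesz product $\prod_{t\ge1}(1+\cos(2\pi16^tr))$ on $[0,1)$. It is a singular probability measure ([17, Ch. V, §7]) and has period $1/16$. Choose a nonnegative $\chi\in C_c^\infty((1/8,1/4))$ with $\int\chi\,d\tau=1$.

Let $\sigma$ be normalized surface measure on the unit sphere, and let $\nu$ be the image of $(\chi\tau)\times\sigma$ under $(r,\xi)\mapsto r\xi$. Identifying $\mathbb T^d$ with $[-1/2,1/2)^d$, put
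$$
\mu=\tfrac12(\delta_0+\nu),\qquad\nu_\ell=e^{2\pi\mathrm iM_\ell|x|}\nu,\qquad M_\ell=16^\ell/2,\quad\ell\ge1.
$$
The measure $\mu$ is singular, and each $\nu_\ell$ has total variation $1$. By the uniform boundedness principle, there is $f\in C(\mathbb T^d)$ with
$$
\sup_\ell\,2^\ell\Big|\int f\,d\nu_\ell\Big|=\infty.\tag{10}
$$

*Step 2: a variation estimate.* Let $W(t)=\int e^{2\pi\mathrm it\xi_1}d\sigma(\xi)$. Then $\int e_m\,d\nu_\ell=\psi_\ell(|m|)$, where
$$
\psi_\ell(\rho)=\int W(r\rho)\,e^{2\pi\mathrm iM_\ell r}\chi(r)\,d\tau(r).
$$
We use the standard representation ([18, §1.2])
$$
W(t)=\sum_\pm e^{\pm2\pi\mathrm it}A_\pm(t),\qquad|A_\pm^{(i)}(t)|\le C_i(1+t)^{-(d-1)/2-i},\qquad t\ge0.
$$
The derivative $W'$ has a representation of the same form. In particular, $\psi_\ell$ is continuously differentiable and tends to zero at infinity.

For $p\in\mathbb Z$, set $J_p(\rho)=\int rW'(r\rho)\chi(r)e^{2\pi\mathrm ipr}dr$. Two integrations by parts and $d\ge2$ give
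$$
|J_p(\rho)|\le C(1+\rho)^{-1/2}\big(1+\big|\rho-|p|\big|\big)^{-2}.
$$
Splitting the integral at $\rho=|p|/2$ yields $\int_0^\infty|J_p|\,d\rho\le C(1+|p|)^{-1/2}$. Since $\psi_\ell'=\sum_j\widehat\tau(j)J_{j+M_\ell}$,
$$
\int_0^\infty|\psi_\ell'|\,d\rho\le C\sum_j\widehat\tau(j)\,(1+|j+M_\ell|)^{-1/2}.
$$

Each nonzero frequency of $\tau$ has the form $j=\sum_{i=1}^t\epsilon_i16^i$, with $\epsilon_i\in\{0,\pm1\}$ and $\epsilon_t\ne0$. The coefficients with top index $t$ are positive and sum to $2^{t-1}$, and $\frac{14}{15}16^t\le|j|\le\frac{16}{15}16^t$. Therefore $|j+M_\ell|\ge16^\ell/3$ if $j=0$ or $t<\ell$, and $|j+M_\ell|\ge16^t/3$ if $t\ge\ell$. It follows that
$$
\int_0^\infty|\psi_\ell'|\,d\rho\le C\Big(2^\ell4^{-\ell}+\sum_{t\ge\ell}2^t4^{-t}\Big)\le C\,2^{-\ell}.\tag{11}
$$

*Step 3: the contradiction.* Suppose that $s_R=\sum_{|m|\le R}b_me_m$ converges to $f$ in $L^2(\mu)$. Since $\mu$ has an atom at $0$, we have $B=\sup_R|s_R(0)|<\infty$. Using $\psi_\ell(|m|)=-\int_{|m|}^\infty\psi_\ell'\,d\rho$, we obtain
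$$
\int s_R\,d\nu_\ell=\sum_{|m|\le R}b_m\psi_\ell(|m|)=-\int_0^\infty\psi_\ell'(\rho)\,s_{\min(\rho,R)}(0)\,d\rho .
$$
By (11), the modulus is at most $CB\,2^{-\ell}$. Since $|\nu_\ell|\le2\mu$, letting $R\to\infty$ gives $|\int f\,d\nu_\ell|\le CB\,2^{-\ell}$ for all $\ell$. This contradicts (10). ∎
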